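# The regularized topological derivative at a degenerate optimum: exact rates and recovery of smooth shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Amstutz's regularized optimality system for binary control of the planar Poisson equation, when the target is exactly the state generated by a smooth inclusion $\Omega$. The topological derivative then vanishes identically at the optimum. We prove that after rescaling it converges to a canonical level set function of $\Omega$, which minimizes a bending energy plus the integral of the reciprocal slope along $\partial\Omega$. We deduce exact error asymptotics, and show that every fixed threshold eventually recovers the topology of $\Omega$. Exactly one threshold, $1/\sqrt2$, is superconvergent. Under a strict sign condition, which we verify for Amstutz's test case, one Newton step per geometric reduction of the parameter gives linear convergence, provided the ratio is close to one and the iteration starts on the path at a small parameter.

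Keywords: topology optimization, topological derivative, regularization, semismooth Newton method, superconvergence
2020 MSC: 49K20, 49M15, 49Q10, 49J45, 65J20

## 1. Introduction

Let $D\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and let $E=-\Delta$ with Dirichlet conditions. Fix a nonempty open set $\Omega\Subset D$ with $C^\infty$ boundary $\Gamma$ and characteristic function $\chi$. We consider the problem
$$\underset{u(x)\in\{0,1\}}{\text{Minimize}}\ \frac12\int_D(y-y^\dagger)^2dx,\qquad Ey=u,\qquad y^\dagger=E^{-1}\chi. \tag{1}$$
Its topological derivative is $g_u=E^{-2}(u-\chi)$. The method of Amstutz [1] computes the solution $u^\varepsilon$ of
$$F^\varepsilon(u):=u\sqrt{\varepsilon^2+g_u^2}+\min(0,g_u)=0 \tag{2}$$
by semismooth Newton iterations, and lets $\varepsilon$ decrease geometrically.

This method reads the shape from the sign of $g_u$. Here, however, $g_\chi\equiv0$, and the nondegeneracy assumption of [1, Theorem 14] fails everywhere. A disc is nevertheless reconstructed numerically in [1, Section 7.2]. We ask what replaces the topological derivative in this situation, and which shape the method actually produces.

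Define the small number $\delta$ by $\varepsilon=\delta^3\log(1/\delta)$. We prove the following.

- The function $-\delta g_{u^\varepsilon}/\varepsilon$ converges to the level set function $\varphi$ of $\Omega$ that minimizes $\int_D|\Delta\varphi|^2+\int_\Gamma|\nabla\varphi|^{-1}$. Its gradient never vanishes on $\Gamma$ (Theorem 3).
- The error satisfies $\|u^\varepsilon-\chi\|_{L^1}\sim2(\sqrt2-1)\,\delta\int_\Gamma|\nabla\varphi|^{-1}$. For fixed $\sigma\in(0,1)$ and small $\varepsilon$, the set $[u^\varepsilon>\sigma]$ is a $C^1$-small deformation of $\Omega$. The misclassified area is of exact order $\delta$, except for $\sigma=1/\sqrt2$, where it is $O(\delta^2|\log\delta|)$ (Theorem 6).
- If $\varphi$ has strict signs, the path can be followed for small $\varepsilon$ with a fixed reduction ratio close to one and a single Newton step per level (Theorem 12). The example of [1] has strict signs (Proposition 13).

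The first two statements need no further assumption on $\Omega$. They extend to Tikhonov regularization, with the same $\varphi$ (Corollary 7).

Let us compare with earlier work. The usual rates for control constrained Tikhonov regularization rest on a projected source condition [7], on a bound for the measure of $[|g|\le\eta]$ at the optimum [13], or on a combination of both; see [11, Theorem 11]. None of these holds for (1), since $g_\chi\equiv0$ and $\chi$ is discontinuous. The alternative in [11, Theorem 15] assumes a rate for the measure of the inactive sets along the path. Upper bounds alone can be obtained from a test function, in the spirit of variational source conditions [3]. The identification of the limit, the exact constants and the geometric statements appear to be new.

For total variation regularization, convergence of level sets holds under a source condition [5], and exact recovery of their structure under a nondegenerate one [2]. These works allow noise, which we do not. Our $\varphi$ plays the role of their minimal norm certificate, although here no source condition holds and the perimeter is not penalized.

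Newton's method for unregularized bang-bang problems is analyzed in [12] when the optimal adjoint has a nonzero gradient on its zero set, which excludes (1). The measure $ds/|\nabla\varphi|$ occurs there, and in [6], as a derivative; here its mass is part of the energy. Taking one Newton step per level is a classical idea from interior point methods [8].

The limit problem is introduced in Section 2, and standard tools are collected in Section 3. Section 4 describes the regularized solutions, Section 5 treats the Newton iteration, and Section 6 the example.

## 2. Optimality conditions and limit problem

We write $\|\cdot\|$ for the norm of $L^2(D)$, and set $V=E^{-1}L^2(D)$ with $\|v\|_V=\|\Delta v\|$. This space embeds in $H^2_{loc}(D)$, and compactly in $C(\bar D)$ (see [1, Remark 4]). Throughout, $\varepsilon$ is small, the constants $c,C>0$ do not depend on it, and $\asymp$ denotes two-sided bounds with such constants. We put
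$$\varepsilon=\delta^3L,\qquad L=\log(1/\delta),\qquad \theta(\tau)=\frac{\tau_+}{\sqrt{1+\tau^2}},\qquad p_u=-\frac{g_u}{\varepsilon}.$$
Equation (2) reads $u=\theta(p_u)$. In terms of $p=p_{u^\varepsilon}$ and $\varphi_\varepsilon=\delta p$, it becomes
$$E^2\varphi_\varepsilon=f:=\frac{\chi-\theta(p)}{\delta^2L}. \tag{3}$$
This is the Euler equation of the strictly convex and coercive functional on $V$
$$I_\varepsilon(\psi)=\frac12\|\psi\|_V^2+\frac1{\delta L}\int_D\Psi(x,\psi/\delta)\,dx,$$
where
$$\Psi(x,\tau)=\sqrt{1+\tau_+^2}-1+\chi(x)(1-\tau).$$
Hence $u^\varepsilon$ exists and is unique. Outside $\Omega$ we have $\Psi\ge(\tau-1)_+$, and $\Psi=0$ for $\tau\le0$. Inside $\Omega$, $\Psi$ decreases in $\tau$, $\Psi\ge(1-\tau)_+$, and
$$\frac1{1+2\tau}\le\Psi\le\min\Big(1,\frac1{2\tau}\Big)\qquad\text{for }\tau>0. \tag{4}$$

**Definition 1.** *Let $\mathcal K=\{\psi\in V:\ \psi\ge0\text{ in }\Omega,\ \psi\le0\text{ in }D\setminus\Omega\}$. For $\psi\in\mathcal K$ we set*
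$$I(\psi)=\frac12\|\psi\|_V^2+\frac12\int_\Gamma\frac{ds}{\partial_n\psi}\in(0,+\infty],$$
*where $n$ is the normal pointing into $\Omega$.*

## 3. Preliminary material

### 3.1. Normal coordinates

Near $\Gamma$ we use the arclength $s$ and the signed distance $t$, positive in $\Omega$. We fix $t_0$ so that these coordinates are valid, within $D$, for $|t|\le2t_0$, and set
$$T=[|t|<t_0],\qquad U=D\setminus\overline{\Omega\cup T}.$$
Then $dx=J\,ds\,dt$ with $J=1+O(t)$, and $J\Delta=\partial_t(J\partial_t)+\partial_s(J^{-1}\partial_s)$. Integrals in $t$ are over $(-t_0,t_0)$ unless otherwise indicated. We also fix $\psi_0\in\mathcal K\cap C_c^\infty(D)$, positive in $\Omega$ and equal to $t$ in $T$.

For $v\in V$ let $v^*(s)=\sup_{|t|\le2t_0}|\partial_tv(s,t)|$. Integrating the $t$-derivative of $(\partial_tv)^4$ and using $H^1\subset L^6$ gives
$$\|v^*\|_{L^4(\Gamma)}\le C\|v\|_V. \tag{5}$$

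### 3.2. Single layer potentials

Let $\mathcal C^\sigma=B^\sigma_{\infty,\infty}$, $\sigma\in\mathbb R$, be the Hölder–Zygmund spaces. We use the following facts [4, 9, 10].

1. Solutions of $\Delta^2v=\xi$ gain four derivatives locally, in the scales $\mathcal C^\sigma$ and $W^{j,q}$, $j\in\mathbb Z$, $1<q<\infty$.
2. A classical pseudodifferential operator of order $j$ on $\Gamma$ maps $\mathcal C^\sigma$ into $\mathcal C^{\sigma-j}$.
3. For $\sigma<0$, the map $m\mapsto m\,ds$ is bounded from $\mathcal C^\sigma(\Gamma)$ into $\mathcal C^{\sigma-1}(\mathbb R^2)$, by duality with the trace theorem.

The operator $Sm=E^{-2}(m\,ds)|_\Gamma$ has kernel $\frac1{8\pi}|x-x'|^2\log|x-x'|$ up to a smooth function. It is therefore a classical elliptic operator with principal symbol $1/(4|\xi|^3)$. It is symmetric and positive definite, hence invertible, and
$$S^{-1}-4|\partial_s|^3\ \text{ has order at most }2. \tag{6}$$

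## 4. Analysis of the regularized solutions

### 4.1. Convergence of the rescaled topological derivative

We set $W=\theta'(p)/\varepsilon\ge0$, where $\theta'(\tau)=\chi_{[\tau>0]}(1+\tau^2)^{-3/2}$, and
$$\|v\|_\varepsilon^2=\|v\|_V^2+\int_DWv^2.$$

**Lemma 2.** *We have $\limsup_{\varepsilon\to0}\min I_\varepsilon\le\inf_{\mathcal K}I<\infty$. For every smooth vector field $X$ with compact support in $D$ and tangent to $\Gamma$, $\|X\varphi_\varepsilon\|_\varepsilon$ is bounded. Moreover, $\varphi_\varepsilon$ is bounded in $V$ and in $C^{1,1/2}_{loc}(D)$.*

Proof. Let $\psi\in\mathcal K$, $\eta\in(0,1)$ and $\psi_\eta=\psi+\eta\psi_0$. In the second term of $I_\varepsilon(\psi_\eta)$, the set $D\setminus\Omega$ contributes nothing and $\Omega\setminus T$ contributes $O(1/(\eta L))$. By (4), the remainder is at most the integral over $\Gamma$ of
$$\frac1{\delta L}\int_0^{t_0}\min\Big(1,\frac\delta{2\psi_\eta}\Big)J\,dt.$$
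This quantity is bounded by $C/\eta$, since $\psi_\eta\ge\eta t$. For almost every $s$, $\psi(s,\cdot)$ is $C^1$ and the quantity tends to $1/(2(\partial_n\psi+\eta))$. Dominated convergence, followed by $\eta\to0$, proves the first claim. As $I(\psi_0)<\infty$, $\varphi_\varepsilon$ is bounded in $V$.

Next we use the classical method of tangential differentiation. We have $\varphi_\varepsilon\in H^4_{loc}$ and $X\chi=0$, so $v=X\varphi_\varepsilon$ satisfies
$$\Delta^2v+Wv=[\Delta^2,X]\varphi_\varepsilon. \tag{7}$$
The commutator has order four, hence the right-hand side is bounded in $H^{-2}$. Testing with $v$ gives $\|v\|_\varepsilon\le C$.

Near $\Gamma$ take $X=\partial_s$. If $w$ is a first derivative of $\varphi_\varepsilon$, then $w,\partial_sw,\partial_tw,\partial_s\partial_tw$ are bounded in $L^2$. Thus $w$ is bounded in $H^1_s(H^1_t)\subset C^{0,1/2}$. Away from $\Gamma$ the same argument applies in Cartesian coordinates. □

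**Theorem 3.** *The functional $I$ has a unique minimizer $\varphi$ in $\mathcal K$, and $\varphi_\varepsilon\to\varphi$ strongly in $V$ and in $C^1_{loc}(D)$. The slope $a=\partial_n\varphi$ is continuous and strictly positive on $\Gamma$, and*
$$\mathcal P:=\int_\Gamma\frac{ds}a=2\|\varphi\|_V^2.$$

Proof. Along a subsequence, $\varphi_\varepsilon\to\varphi$ weakly in $V$, uniformly, and in $C^1_{loc}$. The energy bound gives
$$\int_\Omega(\delta-\varphi_\varepsilon)_++\int_{D\setminus\Omega}(\varphi_\varepsilon-\delta)_+\le C\delta^2L,$$
so $\varphi\in\mathcal K$. Set
$$b=\varphi_\varepsilon|_\Gamma-\delta,\qquad \mu_\varepsilon(s)=\frac1{\delta L}\int\Psi(x,p)J\,dt.$$
By the Lipschitz bound, $\Psi\ge|b(s)|/(2\delta)$ on a normal segment of length $c|b(s)|$. This segment lies outside $\Omega$ if $b(s)>0$ and inside otherwise. Consequently
$$b(s)^2\le C\delta^2L\,\mu_\varepsilon(s),\qquad \|b\|_{L^2(\Gamma)}\le C\delta\sqrt L. \tag{8}$$

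Fix $s$ and $\eta>0$, and consider a subsequence along which $\mu_\varepsilon(s)$ is bounded. By (8) and the $C^1$ convergence, there is $t_\eta>0$ such that
$$p(s,t)\le C\sqrt L+(a(s)+\eta)t/\delta\qquad\text{for }0<t<t_\eta.$$
Integrating the lower bound in (4) and letting $\eta\to0$ gives $\liminf\mu_\varepsilon(s)\ge1/(2a(s))$.

Fatou's lemma and Lemma 2 now show that $\varphi$ minimizes $I$ and that $\|\varphi_\varepsilon\|_V\to\|\varphi\|_V$. The minimizer is unique by strict convexity, so the whole family converges strongly.

The convex function $\eta\mapsto I(\varphi+\eta\psi_0)$ is nondecreasing on $[0,\infty)$. Differentiating it yields $\int_\Gamma(a+\eta)^{-2}\le C$ for $0<\eta<1$, so $a^{-2}$ is integrable. Since $a\in C^{0,1/2}(\Gamma)$, a zero $s_0$ of $a$ would force $a^{-2}\ge c/|s-s_0|$. Hence $a>0$. The last identity follows by differentiating $I(\lambda\varphi)$ at $\lambda=1$. □

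From now on $t_0$ is so small that $\partial_t\varphi_\varepsilon\asymp1$ for $|t|\le2t_0$. On each normal we may then use $\tau=p(s,t)$ as a variable; at $t=\pm t_0$ it is of order $\pm1/\delta$. We define $h(s)$ by $p(s,h(s))=1$, so that
$$dt=\frac{\delta\,d\tau}{\partial_t\varphi_\varepsilon},\qquad |t-h|\asymp\delta|\tau-1|,\qquad |h|\asymp|b|. \tag{9}$$

### 4.2. Absence of spurious components

Theorem 3 does not exclude zeros of $\varphi$ away from $\Gamma$. We show that they cannot create islands or holes.

**Lemma 4.** *We have $\|u^\varepsilon-\chi\|_{L^\infty(D\setminus T)}\to0$ and $\|u^\varepsilon-\chi\|_{L^1(D\setminus T)}=o(\delta)$.*

Proof. There are three steps.

1. Since $f\psi_0\ge0$, testing (3) with $\psi_0$ gives $\int_K(1-u^\varepsilon)\le C_K\delta^2L$ for every compact $K\subset\Omega$. Let $x\in\Omega\setminus T$ and $\eta>0$. By the $C^{1,1/2}$ bound, $p\le p(x)+\eta$ on a half-disc centered at $x$ of radius $c(\eta\delta)^{2/3}$. Thus
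$$1-\theta(p(x)+\eta)\le C_\eta\delta^{2/3}L.$$
As $\theta$ is Lipschitz, both claims hold in $\Omega\setminus T$.

2. The function $\omega=\Delta\varphi_\varepsilon$ vanishes on $\partial D$ and is superharmonic in $D\setminus\bar\Omega$. Its negative part, extended by zero, is subharmonic in $\mathbb R^2\setminus\bar\Omega$ and bounded in $L^2$. Hence $\omega\ge-C_0$ on $\bar U$.

   Let $R=(\mathrm{Id}-\lambda\Delta)^{-1}$ with Dirichlet conditions in $U$, where $\lambda>0$. Since $p\le0$ on $\partial U$, the maximum principle gives
$$p\le Rp+C_0\lambda/\delta,\qquad \lambda Ru^\varepsilon\le\delta^2L(\omega+C_0)\qquad\text{in }U.$$
Suppose that $P=\max_{\bar U}p$ is positive. It is attained at an interior point $x_0$, where $\omega(x_0)\le0$. By concavity of $\theta$ on $[0,\infty)$, we have $u^\varepsilon\ge\theta(P)p/P$ in $U$.

   Choose $\lambda=\delta P/(2C_0)$. The first inequality gives $Rp(x_0)\ge P/2$, hence $Ru^\varepsilon(x_0)\ge\theta(P)/2$. The second then gives $P\theta(P)\le4C_0^2\delta L$. Since $\theta(P)\le P$, we obtain $u^\varepsilon\le C\sqrt{\delta L}$ in $U$.

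3. For $\lambda\in(0,1)$, let $w$ minimize $\int_D(w^2+\lambda|\nabla w|^2)$ over $1+H^1_0(D)$. Then $0\le w\le1$, $\lambda\Delta w=w$, and the minimum equals $\int_Dw$. The competitor $(1-\operatorname{dist}(\cdot,\partial D)/\sqrt\lambda)_+$ shows that $\int_Dw\le C\sqrt\lambda$. Thus $\|1-w\|_V\le C\lambda^{-3/4}$.

   Test (3) with $1-w$ times a fixed nonnegative cutoff that equals $1$ on $U$ and $0$ on $\Omega$. Together with step 2, this gives
$$\int_Uu^\varepsilon\le C\delta^2L\lambda^{-3/4}+C\sqrt{\delta L\lambda}.$$
For $\lambda=\delta^{6/5}$ the right-hand side is $O(\delta^{11/10}L)$. □

### 4.3. Position of the interface

The level $p=1$ is singled out by the identity
$$\int_{\mathbb R}\big(\chi_{[\tau>1]}-\theta(\tau)\big)d\tau=\lim_{\tau\to\infty}\big(\tau-\sqrt{1+\tau^2}\big)=0. \tag{10}$$

**Lemma 5.** *We have $\|h\|_{L^2(\Gamma)}\le C\delta^2L$ and $\|h\|_{L^\infty(\Gamma)}=o(\delta)$.*

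Proof. In this proof $\|\cdot\|_q$ is the norm of $L^q(\Gamma)$. Let $X$ be $\partial_s$ times a cutoff in $t$ that equals $1$ on $T$ and is supported in $[|t|<2t_0]$. Set
$$v_j=X^j\varphi_\varepsilon,\qquad M=1+\|h\|_\infty/\delta,\qquad N=1+\|v_2\|_\varepsilon.$$
By (7), $v_1\in H^4$, so $N$ is finite.

1. *Traces.* For $v\in V$ put $v^\flat(s)=v(s,h(s))$. By (9),
$$|v-v^\flat|\le C\delta|\tau-1|v^*,\qquad |v(s,0)-v^\flat|\le M\delta v^*. \tag{11}$$
We have $W\ge c/\varepsilon$ on the strip $0<\tau<1$, whose thickness is of order $\delta$. With (5), this gives $\|v^\flat\|_2\le C\delta\sqrt L\|v\|_\varepsilon$.

   Since $|h'|\le C|v_1^\flat|$, Lemma 2 and (8) yield $\|h\|_{H^1(\Gamma)}\le C\delta\sqrt L$. Therefore
$$M\le C\sqrt L,\qquad \|v\|_2+\|v^\flat\|_2\le C\delta\sqrt L\,\|v\|_\varepsilon. \tag{12}$$
In particular, $\|b'\|_2\le C\delta\sqrt L$ and $\|b''\|_2\le C\delta\sqrt L\,N$.

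2. *A second tangential derivative.* Applying $X$ to (7) gives
$$\Delta^2v_2+Wv_2=2[\Delta^2,X]v_1+[X,[\Delta^2,X]]\varphi_\varepsilon-(XW)v_1.$$
The commutator terms are bounded in $H^{-2}$. In the variables $(s,\tau)$, $XW$ is the measure
$$\varepsilon^{-1}v_1J(\partial_t\varphi_\varepsilon)^{-1}ds\,\theta''(d\tau).$$
Here $\theta''$ consists of a Dirac mass at $0$ and a density $O((1+\tau)^{-4})$ on $\tau>0$. On $[0,C/\delta]$, the moments of $|\theta''|$ of order at most two are bounded, and the third is $O(L)$. By (11), (12) and (5),
$$\begin{aligned}|\langle XW,v_1v_2\rangle|&\le\frac C\varepsilon\int_\Gamma\Big[\big(|v_1^\flat|^2+\delta^2|v_1^*|^2\big)\big(|v_2^\flat|+\delta v_2^*\big)+\delta^3L|v_1^*|^2v_2^*\Big]ds\\&\le CN\big(1+\delta^{-2}\|v_1^\flat\|_4^2\big).\end{aligned}$$
Testing the equation with $v_2$ and using (11) again, we find
$$N\le C\big(M^2+\delta^{-2}\|b'\|_4^2\big). \tag{13}$$
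By interpolation, $\|b'\|_4^2\le C\|b'\|_2^{3/2}\|b''\|_2^{1/2}\le C\delta^2L\sqrt N$. Hence $N\le CL^2$.

3. *Estimates along the normals.* In $T$, the function $\omega=\Delta\varphi_\varepsilon$ solves
$$\partial_t(J\partial_t\omega)=Jf+z,\qquad z=-\partial_s(J^{-1}\partial_s\omega). \tag{14}$$
Set $Z(s)=N+\|\omega(s,\cdot)\|_{L^2}+\|z(s,\cdot)\|_{L^2}$. Then $\|Z\|_2\le CN$.

   We have $|f|\le1/(\delta^2L)$ everywhere, and $|f|\le C/(Lt^2)$ for $|t|\ge CM\delta$. By (12), it follows that $\int|tf|\,dt\le C$. Testing (14) with a fixed cutoff equal to $1$ at $t=0$ then gives
$$\Big|\int f\,dt\Big|\le CZ(s). \tag{15}$$
Thus $Jf+z$ acts on Lipschitz functions of $t$ with norm at most $CZ$.

   The Dirichlet Green function of (14) is uniformly Lipschitz, and solutions of the homogeneous equation are controlled by their $L^2$ norm. Hence $|\omega|\le CZ$. Since also $|\partial_s^2\varphi_\varepsilon|=|v_2|\le CN$, we get $|\partial_t^2\varphi_\varepsilon|\le CZ$ in $T$.

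4. *Mass balance.* By (9),
$$\delta^2L\int f\,dt=h+\delta\int_{p(s,-t_0)}^{p(s,t_0)}\frac{\chi_{[\tau>1]}-\theta(\tau)}{\partial_t\varphi_\varepsilon}\,d\tau.$$
The numerator is $O((1+\tau^2)^{-1})$. By step 3, the denominator differs from its value at $\tau=1$ by at most $CZ\delta|\tau-1|$. In view of (10), the last term is $O(\delta^2LZ)$. With (15), we obtain $\|h\|_2\le C\delta^2LN$.

   Consequently $\|b\|_2\le C\delta^2L^3$ and $\|b\|_{H^2}\le C\delta L^{5/2}$, whence
$$\|b\|_{W^{1,\infty}}\le C\|b\|_2^{1/4}\|b\|_{H^2}^{3/4}=o(\delta).$$
This proves the second claim. Inserted in (13), it gives $N\le C$, and the first claim follows. □

### 4.4. Exact rates and recovery of the topology

**Theorem 6.** *Let $a$ and $\mathcal P$ be as in Theorem 3, and let $y^\varepsilon=E^{-1}u^\varepsilon$.*

1. *For $1\le q<\infty$, as $\varepsilon\to0$,*
$$\|u^\varepsilon-\chi\|_{L^q(D)}^q\sim c_q\mathcal P\,\delta,\qquad \|y^\varepsilon-y^\dagger\|\sim\sqrt{\mathcal P/2}\;\delta^2L,$$
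*where $c_q=\int_{\mathbb R}|\chi_{[\tau>1]}-\theta|^q\,d\tau$. In particular $c_1=2(\sqrt2-1)$.*

2. *Fix $\sigma\in(0,1)$ and put $\tau_\sigma=\sigma/\sqrt{1-\sigma^2}$. For small $\varepsilon$, the set $[u^\varepsilon>\sigma]$ is isotopic to $\Omega$ in $D$. Its boundary is a normal graph $t=h_\sigma(s)$, with $h_\sigma\to0$ in $C^1(\Gamma)$ and*
$$h_\sigma=(\tau_\sigma-1)\,\delta/a+o(\delta)\quad\text{uniformly on }\Gamma.$$

3. *The area of $[u^\varepsilon>\sigma]\,\triangle\,\Omega$ is equivalent to $|\tau_\sigma-1|\mathcal P\delta$ if $\sigma\ne1/\sqrt2$. It is $O(\delta^2L)$ if $\sigma=1/\sqrt2$.*

Proof. We have $y^\varepsilon-y^\dagger=Eg_{u^\varepsilon}=\delta^2L\,\Delta\varphi_\varepsilon$, so the state error is given by Theorem 3. By Lemmas 4 and 5 and by (9),
$$\|u^\varepsilon-\chi\|_{L^q}^q=\delta\int_\Gamma\int_{p(s,-t_0)}^{p(s,t_0)}|\chi_{[\tau>1]}-\theta(\tau)|^q\frac{J\,d\tau\,ds}{\partial_t\varphi_\varepsilon}+o(\delta).$$
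For fixed $(s,\tau)$, $J/\partial_t\varphi_\varepsilon$ tends to $1/a(s)$, and dominated convergence applies.

By Lemma 4, the set $[u^\varepsilon>\sigma]=[p>\tau_\sigma]$ coincides with $\Omega$ outside $T$. In $T$ it has the form $[t>h_\sigma]$, where $h_\sigma-h=\delta\int_1^{\tau_\sigma}d\tau/\partial_t\varphi_\varepsilon$. Moreover $h_\sigma'=-\partial_s\varphi_\varepsilon/\partial_t\varphi_\varepsilon\to0$ uniformly. Since $h_{1/\sqrt2}=h$, Lemma 5 completes the proof. □

In particular, the customary threshold $1/2$ places the interface outside $\Omega$, at a distance equivalent to $(1-1/\sqrt3)\delta/a$.

**Corollary 7.** *Let $u^\varepsilon$ instead minimize $\frac12\|E^{-1}u-y^\dagger\|^2+\frac\varepsilon2\|u\|^2$ subject to $0\le u\le1$. Theorems 3 and 6 hold with the same $\varphi$ and with*
$$L=\tfrac1{12},\qquad \delta=(12\varepsilon)^{1/3},\qquad c_q=\frac{2^{-q}}{q+1}.$$
*The factor $\tau_\sigma-1$ becomes $\sigma-\frac12$, and the superconvergent threshold is $\frac12$.*

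Proof. Now $\theta(\tau)=\min(1,\tau_+)$ and $\Psi=\int_0^\tau\theta+\chi(\frac12-\tau)$. The level $\tau=\frac12$ replaces $\tau=1$ throughout. The uses of (4) are replaced by the identity
$$\int_0^1\tfrac12\min(\tau,1-\tau)^2d\tau=\tfrac1{24}=\tfrac L2.$$

For the upper bound, add to $\psi_\eta$ a cutoff supported in $T$ and equal to $1$ near $\Gamma$, multiplied by $\delta/2$. The integrand $\Psi$ is then bounded and supported in $[|t|\le\delta/\eta]$. The energy on almost every normal tends to $1/(2(\partial_n\psi+\eta))$.

For the lower bound, suppose that $\mu_\varepsilon(s)$ is bounded. Then the minimum of $\Psi$ on each of $(-t_\eta,0)$ and $(0,t_\eta)$ tends to zero. Hence $p$ crosses $[o(1),1-o(1)]$ with slope at most $(a+\eta)/\delta$, and again $\liminf\mu_\varepsilon\ge1/(2a)$.

The other arguments of this section do not use $L\to\infty$ and apply unchanged. □

## 5. Convergence of the Newton continuation

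We return to (2). The slanting function of [1] can be written
$$G^\varepsilon(u)=\sqrt{\varepsilon^2+g_u^2}\,\big(\mathrm{Id}+\varepsilon^{-1}w_uE^{-2}\big),\qquad w_u=\theta'(p_u)-\frac{(u-\theta(p_u))\,p_u}{1+p_u^2}.$$
Its invertibility is proved in [1] on an $L^2$ ball of radius $O(\varepsilon)$ around $u^\varepsilon$. By Theorem 6, reducing $\varepsilon$ by a fixed ratio moves $u^\varepsilon$ by a distance of order $\delta^{1/2}\gg\varepsilon$. We therefore use norms adapted to the layer. Let $e=E^{-2}\chi$, and define
$$\rho=1+|t|/\delta\ \text{ in }T,\qquad \rho=e/\delta\ \text{ in }D\setminus T.$$

**Definition 8.** *We say that $\varphi$ has strict signs if $\varphi\neq0$ at every point of $D\setminus\Gamma$, and $\varphi\le-ce$ near $\partial D$ for some $c>0$.*

Fix a smooth $\zeta\ge0$, equal to $1$ near $\partial D$ and to $0$ near $\overline{\Omega\cup T}$. For $v\in E^{-2}L^2(D)$ we have
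$$\zeta v=E^{-2}\big(\zeta E^2v+[\Delta^2,\zeta]v\big). \tag{16}$$
If $\xi$ is supported in a fixed compact subset of $D$, the maximum principle gives $|E^{-1}\xi|\le C\|\xi\|_\infty E^{-1}\chi$, and hence
$$|E^{-2}\xi|\le C\|\xi\|_\infty\,e. \tag{17}$$

**Lemma 9.** *Assume strict signs. Then $|\varphi|\le C\delta\rho$ and $p=\chi_T+\varphi/\delta+o(\rho)$ uniformly in $D$. In particular, $1+|p|\asymp\rho$ in $\Omega\cup T$, while $-p\asymp\rho$ and $u^\varepsilon=0$ in $U$.*

Proof. On compact subsets of $D$ this follows from Theorem 3 and Lemma 5. On compact subsets of $U$, $\varphi_\varepsilon$ is eventually negative, hence biharmonic, so it converges there with all its derivatives.

For $\xi\in C_c^\infty(D)$, (17) shows that $\varphi\pm\eta\zeta E^{-2}\xi\in\mathcal K$ for small $\eta$. Thus $\int\Delta\varphi\,\Delta(\zeta E^{-2}\xi)=0$. After integration by parts, this reads $\zeta\varphi=E^{-2}[\Delta^2,\zeta]\varphi$. In particular $|\zeta\varphi|\le Ce$, and (16) and (17) give
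$$\zeta\varphi_\varepsilon=\zeta\varphi+E^{-2}(\zeta f)+o(e).$$
Since $\zeta f\le0$, we obtain $\varphi_\varepsilon<0$ in $U$. Therefore $\zeta f=0$, and the expansion follows. □

For $z\in L^2(D)$ vanishing in $U$, we set
$$[z]=\delta^{-2}\|z\|_{L^\infty(\Omega\setminus T)}+\operatorname*{ess\,sup}_s\int|z|\Big(\frac1\delta+\frac{|t|}{\delta^2L}\Big)dt.$$

**Lemma 10.** *Assume strict signs. For such $z$, the solution of $(\varepsilon E^2+\theta'(p))k=z$ satisfies $\|k/\rho\|_\infty\le C[z]$.*

Proof. Let $[z]=1$, $\ell^3=\delta^2L$ and $v=\delta k$. Then
$$E^2v=\xi:=\ell^{-3}z-Wv.$$
By Lemma 9, $W$ vanishes in $U$, is bounded in $\Omega\setminus T$, and satisfies $W\le CL^{-1}(\delta+|t|)^{-3}$ in $T$. Testing with $v$ and using (5) and (12) gives $\|v\|_\varepsilon\le C$, hence $\|v\|_\infty\le C$. Set
$$A=\delta^{-1}\|v\|_{L^\infty(\Gamma)},\qquad B=1+\|\nabla v\|_{L^\infty(T)},\qquad B'=B+A/L.$$

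1. *Reduction to $\Gamma$.* From $|v|\le A\delta+B|t|$ we get $\int|t\xi|\,dt\le CB'$. The density $m(s)=\int\xi J\,dt$ satisfies
$$|\ell^3m+\gamma v|\le C\delta B\ \text{ on }\Gamma,\qquad \gamma:=\ell^3\int WJ\,dt. \tag{18}$$
By (9), $\gamma\to1/a$ uniformly.

   Write $v=v_0+E^{-2}(m\,ds)$. The moment bound gives
$$|\langle\xi-m\,ds,\psi\rangle|\le CB'\|\psi\|_{W^{2,1}(\Omega\cup T)}.$$
Thus $v_0$ is bounded by $CB'$ in $V$, and then in $W^{2,8}_{loc}\subset\mathcal C^{7/4}_{loc}$.

   Let $\tilde v_0$ be the mollification of $v_0|_\Gamma$ at scale $\ell$ with an even kernel. On $\Gamma$,
$$|v_0-\tilde v_0|\le C\ell^{7/4}B',\qquad \ell^3|S^{-1}\tilde v_0|\le C\ell^3\|\tilde v_0\|_{\mathcal C^{25/8}}\le C\ell^{13/8}B'.$$
Note that $\ell^{13/8}\le\delta$. By (18), the function $\hat v=Sm+\tilde v_0=v|_\Gamma-(v_0-\tilde v_0)$ belongs to $\mathcal C^{5/2}(\Gamma)$ and satisfies
$$\|(\ell^3S^{-1}+\gamma)\hat v\|_\infty\le C\delta B'.$$

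2. *Inversion on $\Gamma$.* Let $\kappa$ range over a compact subset of $(0,\infty)$. On periodic functions, $(4\ell^3|\partial_s|^3+\kappa)^{-1}$ is the convolution over $\mathbb R$ with a kernel bounded by $C\ell/(\ell^2+s^2)$. By dyadic decomposition of its symbol, it maps $L^\infty$ into $\mathcal C^{5/2}$ with norm at most $C\ell^{-5/2}$. With (6), this gives
$$\ell^{5/2}\|\hat v\|_{\mathcal C^{5/2}}\le C\big(\delta B'+\|\hat v\|_\infty+\ell^3\|\hat v\|_{\mathcal C^{5/2}}\big).$$
Now take $\kappa=1/a(s_0)$, where $|\hat v|$ is maximal at $s_0$. Since $a$ is uniformly continuous,
$$\|\hat v\|_\infty\le C\big(\delta B'+\ell^3\|\hat v\|_{\mathcal C^{5/2}}\big)+o(1)\|\hat v\|_\infty.$$
Combining these bounds yields $\|\hat v\|_\infty+\ell^{5/2}\|\hat v\|_{\mathcal C^{5/2}}\le C\delta B'$.

3. *Conclusion.* We obtain $A\le C(B+A/L)$, hence $A+B'\le CB$. By interpolation,
$$\|\hat v\|_{\mathcal C^{5/4}}\le C\delta\ell^{-5/4}B\le CB.$$
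Therefore $m=S^{-1}(\hat v-\tilde v_0)$ is bounded by $CB$ in $\mathcal C^{-7/4}(\Gamma)$, and Section 3.2 gives $\|v\|_{\mathcal C^{5/4}(T)}\le CB$. Interpolating with $\|v\|_\infty\le C$ yields $B\le1+CB^{4/5}$.

   Hence $A+B\le C$, which proves the estimate on compact subsets of $D$. Near $\partial D$ it follows from (16) and (17), because $v$ is bounded and biharmonic in $U$. □

We measure the distance to the path by
$$\alpha_\varepsilon(u)=\|(p_u-p)/\rho\|_\infty,\qquad \beta_\varepsilon(u)=\|\rho^2(u-u^\varepsilon)\|_\infty.$$

**Lemma 11.** *Assume strict signs. There are $\eta_0,C_1>0$, independent of small $\varepsilon$, with the following property. If $u=0$ in $U$ and $\alpha_\varepsilon(u)+\beta_\varepsilon(u)\le\eta_0$, then $G^\varepsilon(u)$ is invertible on $L^2(D)$. The iterate $u^+=u-G^\varepsilon(u)^{-1}F^\varepsilon(u)$ vanishes in $U$, and*
$$\alpha_\varepsilon(u^+)\le C_1\alpha_\varepsilon(u)\big(\alpha_\varepsilon(u)+\beta_\varepsilon(u)\big),\qquad \beta_\varepsilon(u^+)\le C_1\alpha_\varepsilon(u).$$

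Proof. Write $\alpha,\beta$ for the two errors of $u$. The Newton equation is $u^+=\theta(p_u)+w_u(p_{u^+}-p_u)$. With $k=p_{u^+}-p$ and $z=\theta(p_u)-\theta(p)-w_u(p_u-p)$, it becomes
$$u^+-u^\varepsilon=w_uk+z,\qquad (\varepsilon E^2+\theta'(p))k=-z-(w_u-\theta'(p))k. \tag{19}$$

By Lemma 9, $p_u<0$ in $U$, so $w_u=z=0$ there. In $\Omega\cup T$, every $\tau$ between $p$ and $p_u$ satisfies $1+|\tau|\asymp\rho$. Moreover, $p$ and $p_u$ have the same sign outside the strip $\Sigma=T\cap[|p|\le C\alpha]$. This strip has thickness $O(\alpha\delta)$ and lies in $[|t|\le C\delta]$. For such $\tau$, we therefore have in $\Omega\cup T$
$$|w_u-\theta'(\tau)|\le d:=C\big((\alpha+\beta)\rho^{-3}+\chi_\Sigma\big),\qquad |z|\le\alpha\rho d.$$
Direct integration gives $[\rho d\,\chi_{\Omega\cup T}]\le C(\alpha+\beta)$. By Lemma 10,
$$\|k/\rho\|_\infty\le C(\alpha+\beta)\big(\alpha+\|k/\rho\|_\infty\big).$$

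For small $\eta_0$, the same estimate for the homogeneous equation shows that $G^\varepsilon(u)$ is injective. It is then invertible by the Fredholm alternative, and the bound on $\alpha_\varepsilon(u^+)$ follows. The bound on $\beta_\varepsilon(u^+)$ follows from (19), since $|w_u|+d\le C\rho^{-3}$. □

**Theorem 12.** *Assume that $\varphi$ has strict signs. There exist $\bar\varepsilon>0$, $\bar r\in(0,1)$ and $C$ such that, for $0<\varepsilon_0\le\bar\varepsilon$, $r\in[\bar r,1)$ and $\varepsilon_k=r^k\varepsilon_0$, the iteration*
$$u_0=u^{\varepsilon_0},\qquad u_k=u_{k-1}-G^{\varepsilon_k}(u_{k-1})^{-1}F^{\varepsilon_k}(u_{k-1})$$
*is well defined and satisfies*
$$\|u_k-\chi\|_{L^1(D)}\le C\big(\varepsilon_k/|\log\varepsilon_k|\big)^{1/3}\qquad\text{for all }k.$$

Proof. As $(\varepsilon,r)\to(0,1)$, the ratio of the weights $\rho$ at the levels $\varepsilon$ and $r\varepsilon$ tends uniformly to $1$. By Lemma 9, the corresponding functions $p$ differ by $o(\rho)$, so that $u^\varepsilon-u^{r\varepsilon}=o(\rho^{-2})$. For fixed $u$, the change of level multiplies $p_u$ by $1/r$. Thus, uniformly in $u$,
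$$\alpha_{r\varepsilon}(u)\le2\alpha_\varepsilon(u)+o(1),\qquad \beta_{r\varepsilon}(u)\le2\beta_\varepsilon(u)+o(1).$$

Fix $\eta>0$ with $(1+3C_1)\eta\le\min(\eta_0,1/(4C_1))$. Suppose that $u_k$ vanishes in $U$ and that
$$\alpha_{\varepsilon_k}(u_k)\le\eta/4,\qquad \beta_{\varepsilon_k}(u_k)\le C_1\eta,$$
as is the case for $k=0$. For suitable $\bar\varepsilon$ and $\bar r$, the errors of $u_k$ at the level $\varepsilon_{k+1}$ are at most $\eta$ and $3C_1\eta$. Lemma 11 then gives the same properties for $u_{k+1}$.

Finally, $\|u_k-u^{\varepsilon_k}\|_{L^1}\le C\int_{\Omega\cup T}\rho^{-2}\le C\delta$ at the level $\varepsilon_k$, and Theorem 6 concludes the proof. □

## 6. The disc in the square

A dilation multiplies $\varphi$ by a positive constant. Hence the example of [1, Section 7.2] is equivalent to the following one.

**Proposition 13.** *If $\Omega$ is the unit disc and $D=(-2,2)^2$, then $\varphi$ has strict signs.*

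Proof. We use a continuity argument on the convex domains $D_R=D\cap B(0,R)$, $2\le R\le2\sqrt2$, for which $V=H^2\cap H^1_0$. In this proof $a$ denotes a variable element of $H^{1/2}(\Gamma)$, and $\Lambda=|\partial_s|$.

1. *The reduced energy.* Let $\psi$ be the element of least norm in $V$ with $\psi=0$ and $\partial_n\psi=a$ on $\Gamma$. It is biharmonic off $\Gamma$, and $\Delta\psi=0$ on $\partial D_R$. Take $a$ smooth for now. In $\Omega$, $\psi$ is $\frac12(1-|x|^2)$ times the harmonic extension of $a$, so the inner trace of $\Delta\psi$ is $-2(\Lambda+1)a$.

   Let $\omega$ be the outer trace of $\Delta\psi$, and let $\tilde a$ be the bounded harmonic extension of $a$ to $[|x|>1]$. As in the classical Almansi representation, the function
$$K=\tilde a-\psi+x\cdot\nabla\psi-\tfrac14(|x|^2-1)\Delta\psi$$
is harmonic in $D_R\setminus\bar\Omega$. It vanishes on $\Gamma$, and its radial derivative $k$ on $\Gamma$ satisfies $\omega=2(\Lambda-1)a+2k$. By Green's formula, the quadratic form $\|\psi\|_V^2$ is represented by the symmetric operator $a\mapsto4\Lambda a+2k$. Since $k$ is determined by $K$ on $[|x|=3/2]$, the map $a\mapsto k$ extends continuously from $H^{1/2}$ into $C^\infty$.

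2. *The problem without interior sign constraints.* Let $a\ge0$ minimize $\|\psi\|_V^2+\int_\Gamma1/a$. By uniqueness, it is invariant under quarter turns. Compare its variational inequality with the one rotated by an angle $\vartheta$. Since $a-a(\cdot+\vartheta)$ has zero mean and $k$ is smooth, we get $\|a-a(\cdot+\vartheta)\|_{H^{1/2}}\le C|\vartheta|$. Thus $a\in H^{3/2}$, and $a>0$ as in Theorem 3. It follows that $a$ is smooth, with
$$2\Lambda a+k=\frac1{4a^2},\qquad \omega=\frac1{4a^2}+k-2a. \tag{20}$$

   With functions extended by zero, $E^{-1}$ is norm continuous in $R$ as an operator on $L^2$. The difference of two such inverses takes values in functions harmonic in $B(0,2)$. Hence the surjective map from $\Delta\psi\in L^2$ to the Cauchy data in $H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$ is norm continuous in $R$, and so is its least norm right inverse. Therefore the minimizer $a$ is continuous in $H^{1/2}$ and bounded in $H^{3/2}$. By (20), $\omega\in C(\Gamma)$ depends continuously on $R$.

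3. *If $\omega\ge0$, then $\omega>0$.* Let $a^*=\max a$ and $d=a^*-\frac1{2\pi}\int_\Gamma a$. By symmetry, $\tilde a$ is a harmonic function of $(x_1+ix_2)^{-4}$. Harnack's inequality for $a^*-\tilde a$ then gives
$$\mu:=\inf_{|x|\ge2}\tilde a\ge a^*-\tfrac{17}{15}d\ge a^*-2d,$$
and, at a maximum point of $a$, $\Lambda a\ge2d$. Also $\mu>0$.

   If $\omega\ge0$, then $\Delta\psi\ge0$ and $\psi\le0$ outside $\Omega$. So $x\cdot\nabla\psi\ge0$ and $K\ge\mu$ on $\partial D_R$. With $\vartheta$ the polar angle, consider the harmonic barrier
$$w=\log|x|+\tfrac1{500}\big(|x|^4-|x|^{-4}\big)\cos4\vartheta.$$
On a side of the square, with $\lambda=|x|^2-4\in[0,4]$,
$$w\le\tfrac12\log(4+\lambda)+\tfrac1{500}(16-24\lambda+\lambda^2)+\tfrac1{8000}.$$
The right-hand side increases with $\lambda$ and is below $0.92$ at $\lambda=4$. Hence $w\le0.92$ in $D\setminus\Omega$, and $K\ge\mu w/0.92$ in $D_R\setminus\Omega$.

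   On $\Gamma$, the radial derivative of $w$ is at least $0.984$. Thus $k>\mu\ge a^*-2d$. The first equation of (20), at a maximum point of $a$, gives $1/(2a^*)^2>a^*+2d$. The second then gives
$$\omega>(a^*+2d)+(a^*-2d)-2a^*=0.$$

4. *Conclusion.* For $R=2$ the problem is radial. Then $\omega$ is constant, and it is positive because $\int_\Gamma\omega a=\int_{D_R\setminus\Omega}|\Delta\psi|^2>0$. By steps 2 and 3, $\omega>0$ for every $R$.

   For $D_R=D$, the maximum principle gives $\Delta\psi\ge cE^{-1}\chi$ outside $\Omega$. It then gives $\psi<0$ in $D\setminus\bar\Omega$ and $\psi\le-c'e$ in $U$. Also $\psi>0$ in $\Omega$. Thus $\psi$ belongs to $\mathcal K$ and minimizes $I$ over a larger set, so $\psi=\varphi$. □

## 7. Concluding remarks

For a smooth inclusion and exact data, the regularization itself restores the transversality that is lost when $g_\chi\equiv0$. In particular, for the degenerate example of [1], Theorem 12 reaches an $L^1$ accuracy $\eta$ in $O(|\log\eta|)$ Newton steps in function space.

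We have not estimated $\bar r$ and $\bar\varepsilon$, so the particular ratio $1/2$ and the constant initial guess used in [1] are not covered. Noisy data, discretization, and the Newton iteration without strict signs are not treated here.

[1] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73:1585–1595, 2010.

[2] Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.

[3] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23:987–1010, 2007.

[4] G. C. Hsiao and W. L. Wendland. *Boundary integral equations*. Springer, Berlin, 2008.

[5] J. A. Iglesias, G. Mercier, and O. Scherzer. A note on convergence of solutions of total variation regularized linear inverse problems. arXiv:1711.06495.

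[6] M. Müller. The biharmonic Alt–Caffarelli problem in 2D. arXiv:2001.04914.

[7] A. Neubauer. Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *J. Approx. Theory*, 53:304–320, 1988.

[8] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Programming*, 40:59–93, 1988.

[9] M. E. Taylor. *Partial differential equations III*. Springer, New York, 1996.

[10] H. Triebel. *Theory of function spaces*. Birkhäuser, Basel, 1983.

[11] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797.

[12] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829.

[13] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.
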